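# A Short Proof of the Sandwich Theorem for the Symmetric Circulant Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the symmetric circulant traveling salesman problem (SCTSP) the cities are the integers modulo $n$, and the cost of an edge depends only on the difference of its ends, up to sign. It was shown in [E. de Klerk and C. Dobre, *Discrete Applied Mathematics*, **159**:1815–1826, 2011] that the Van der Veen bound for this problem lies between the 1-tree bound and the Held-Karp bound. We prove each of the two inequalities in a few lines from the definitions, for all $n\ge 3$ and all nonnegative costs, with ties allowed. The proofs use neither a dual linear program nor Hamiltonian paths. The spanning tree used in the first proof also gives a short proof of the later theorem of Gutekunst and Williamson that the Van der Veen and Held-Karp bounds are equal.

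**Keywords:** traveling salesman problem, circulant matrices, Held-Karp bound, 1-trees

**AMS classification:** 90C27, 90C05

## 1 Introduction

A weighted complete graph on $\mathbb Z_n$ is *circulant* if every rotation $v\mapsto v+a$ preserves the edge costs. The symmetric circulant traveling salesman problem (SCTSP) asks for a cheapest Hamiltonian circuit in such a graph.

De Klerk and Dobre [7] studied several lower bounds for the SCTSP, among them the 1-tree bound (1T), the bound of Van der Veen [8] (VdV), and the Held-Karp bound [5] (HK). Their main theoretical result (Theorems 9 and 11 in [7]) is the sandwich theorem

$$1T\le VdV\le HK. \tag{1}$$

They also conjectured that $VdV=HK$. Gutekunst and Williamson [3] proved this by showing $HK\le VdV$ and quoting [7] for the other direction. We know of no other proofs of these three inequalities.

In this paper we simplify all three proofs.

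1. **$1T\le VdV$.** The proof in [7] needs a formula for the cheapest Hamiltonian path in a circulant graph, and an exact evaluation of 1T. The latter rests on a lemma for rerouting Kruskal's algorithm, and treats the stripe $n/2$ as a separate case. We replace all of this by rotating a spanning tree until the special vertex is a leaf.

2. **$VdV\le HK$.** The proof in [7] relaxes the linear program, dualizes it, constructs a dual point, evaluates it, and checks its feasibility in two cases. We count the weight between residue classes and sum by parts. The cuts and their multipliers are those of [7], but neither auxiliary program is needed, and there is no feasibility to check.

3. **$HK\le VdV$.** This is not part of (1). In [3] an explicit point is shown to be feasible by five lemmas and a three-case argument involving a minimal counterexample. We obtain the same point by averaging over rotations, and bound each cut directly by means of its stabilizer.

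Distinct costs and a strictly decreasing sequence of greatest common divisors, both assumed in [7], are not needed.

Some of the devices are old. Decomposing a cost vector into level sets is the usual way to analyze the greedy algorithm; see Edmonds [2]. Counting the edges between residue classes gives the easy direction of the Buratti-Horak-Rosa conjecture; see the introduction of [4]. Completing a spanning tree to a 1-tree at a leaf is common in TSP heuristics; see Helsgaun [6]. Passing to the stabilizer of a set is standard in additive combinatorics. None of the cited results is used in our proofs.

### Outline

Section 2 defines the three bounds. Section 3 contains the whole proof of (1). Section 4 adds the inequality $HK\le VdV$, and Section 5 has some closing remarks.

### Notation and preliminaries

Throughout, $n\ge3$, $V:=\mathbb Z_n$, $d:=\lfloor n/2\rfloor$, and $E$ is the edge set of the complete graph on $V$. For $s=1,\dots,d$, *stripe* $s$ consists of the edges $\{v,v+s\}$, $v\in V$. The stripes partition $E$, and each edge $e$ of stripe $s$ has cost $c_e=r_s\ge0$.

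For $x\in\mathbb R^E$ and $F\subseteq E$ we write $x(F):=\sum_{e\in F}x_e$. The set of edges with exactly one end in $S\subseteq V$ is denoted by $\delta(S)$.

Fix a permutation $\Phi$ of $\{1,\dots,d\}$ that sorts the stripes by cost, breaking ties arbitrarily. With $w_0:=0$ and $w_i:=r_{\Phi(i)}$ we have

$$0=w_0\le w_1\le\dots\le w_d.$$

For $i=0,\dots,d$, let $G_i$ be the graph on $V$ formed by the stripes $\Phi(1),\dots,\Phi(i)$, and let

$$g_i:=\gcd(n,\Phi(1),\dots,\Phi(i)).$$

Thus $G_0$ has no edges and $g_0=n$. By Bézout's identity, $\Phi(1),\dots,\Phi(i)$ generate the subgroup $g_i\mathbb Z_n$. Hence the components of $G_i$ are the $g_i$ residue classes modulo $g_i$. We denote by $l$ the least index with $g_l=1$.

## 2 Lower bounds for SCTSP

### 2.1 Held-Karp bound (HK)

This is the value of the linear program of Dantzig, Fulkerson and Johnson [1]:

$$HK:=\min\sum_{e\in E}c_ex_e$$

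subject to

$$
\begin{aligned}
x(\delta(\{v\}))&=2 &&\forall\, v\in V,\\
x(\delta(S))&\ge2 &&\forall\,\emptyset\ne S\subsetneq V,\\
0\le x_e&\le1 &&\forall\, e\in E.
\end{aligned}\tag{2}
$$

### 2.2 Van der Veen bound (VdV)

The bound from [8] is

$$VdV:=\sum_{i=1}^{l}(g_{i-1}-g_i)\,w_i+w_l. \tag{3}$$

A stripe with $g_{i-1}=g_i$ contributes nothing, so discarding such stripes, as in [7], gives the same value. Since $w_0=0$ and $g_l=1$, we may regroup (3) as

$$VdV=\sum_{i=0}^{l-1}(w_{i+1}-w_i)\,g_i. \tag{4}$$

### 2.3 1-tree bound (1T)

**Definition 1.** *Fix a vertex $v_1$. A 1-tree is the union of a tree with vertex set $V\setminus\{v_1\}$ and two distinct edges at $v_1$. The least cost of a 1-tree is denoted by $1T$.*

## 3 A direct comparison between the bounds

The two theorems of this section together give (1).

**Theorem 2.** *For SCTSP with $n\ge3$ and nonnegative costs, $1T\le VdV$.*

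*Proof.* Starting from the edgeless graph $T_0=G_0$, extend $T_{i-1}$ to a maximal forest $T_i$ of $G_i$, for $i=1,\dots,l$. Since $T_i$ has $n-g_i$ edges, step $i$ adds $g_{i-1}-g_i$ edges. They all lie in stripe $\Phi(i)$, by the maximality of $T_{i-1}$. So $T:=T_l$ is a spanning tree, and (3) reads

$$VdV=c(T)+w_l. \tag{5}$$

Rotations preserve the stripes, so we may rotate $T$ to make $v_1$ a leaf. The graph $G_l$ is regular and connected on at least three vertices, so it has a second edge at $v_1$. This edge costs at most $w_l$, and adding it to $T$ gives a 1-tree. □

**Theorem 3.** *For SCTSP with $n\ge3$ and nonnegative costs, $VdV\le HK$.*

*Proof.* Let $x$ satisfy (2), and let $F_i$ be the set of edges not in $G_i$. For $i<l$, add the inequalities $x(\delta(S))\ge2$ over the $g_i\ge2$ components $S$ of $G_i$. Only edges of $F_i$ occur, each at most twice, so $x(F_i)\ge g_i$.

An edge of stripe $\Phi(k)$ has cost $w_k=\sum_{i<k}(w_{i+1}-w_i)$, and lies in $F_i$ exactly when $i<k$. Therefore, by (4),

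$$\sum_{e\in E}c_ex_e=\sum_{i=0}^{d-1}(w_{i+1}-w_i)\,x(F_i)\ \ge\ \sum_{i=0}^{l-1}(w_{i+1}-w_i)\,g_i=VdV. \qquad\square$$

## 4 Equality of the Held-Karp and Van der Veen bounds

The proof of (1) is complete. We now use the forests $T_0\subseteq\dots\subseteq T_l=T$ once more, to show that its second inequality is always tight.

**Theorem 4** (Gutekunst and Williamson [3])**.** *For SCTSP with $n\ge3$ and nonnegative costs, $HK=VdV$.*

*Proof.* By Theorem 3 it suffices to find a solution of (2) of cost $VdV$. Let $U$ be the multiset of $n$ edges obtained by adding to $T$ any edge $f$ of stripe $\Phi(l)$. Let $x\ge0$ be the average of the incidence vectors, with multiplicity, of the $n$ rotations of $U$. By (5), $x$ has cost $VdV$. It is invariant under rotation and $x(E)=n$, so $x(\delta(\{v\}))=2$ for every $v$.

Fix $\emptyset\ne S\subsetneq V$. Its stabilizer $\{h: S+h=S\}$ is a proper subgroup of $\mathbb Z_n$, so it equals $m\mathbb Z_n$ for a divisor $m\ge2$ of $n$. Call an edge $\{u,v\}$ *mixed* if $u\not\equiv v \pmod m$.

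For a mixed edge, $S-u$ and $S-v$ are distinct sets of equal size, and both are unions of residue classes modulo $m$. Each therefore contains a class that the other misses. So at least $2n/m$ elements $a$ lie in exactly one of them, and for these $a$ we have $\{u+a,v+a\}\in\delta(S)$. Thus each mixed edge of $U$ contributes at least $2/m$ to $x(\delta(S))$.

We claim that $U$ has at least $m$ mixed edges. Note that a tree meeting all $m$ classes has at least $m-1$ mixed edges.

- If $m\nmid\Phi(l)$, then $f$ is mixed, and $T$ supplies $m-1$ more.
- If $m\mid\Phi(l)$, then $m$ is coprime to $g_{l-1}$, because $\gcd(g_{l-1},\Phi(l))=1$. By the Chinese remainder theorem, each of the $g_{l-1}\ge2$ trees of $T_{l-1}$ meets all $m$ classes. Together they have at least $2(m-1)\ge m$ mixed edges.

Hence $x(\delta(S))\ge2$. Finally, for an edge $e=\{u,v\}$, the choice $S=\{u,v\}$ gives $4-2x_e\ge2$, so $x_e\le1$. □

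## 5 Summary and concluding remarks

We have derived $1T\le VdV=HK$ from the definitions, for all symmetric circulant instances with $n\ge3$ and nonnegative costs.

The rotation in the proof of Theorem 2 also recovers the exact value of 1T (Theorem 7 in [7]), although (1) no longer depends on it. Let $M$ be the cost of a minimum spanning tree, and let $b$ be the second smallest edge cost at $v_1$, counted with multiplicity. Thus $b=w_2$ if $\Phi(1)=n/2$, and $b=w_1$ otherwise. Rotate a minimum spanning tree so that $v_1$ is a leaf, and add one of the two cheapest edges at $v_1$ that it does not contain. This shows $1T\le M+b$. Conversely, deleting the dearer edge at $v_1$ from any 1-tree saves at least $b$ and leaves a spanning tree. So $1T=M+b$.

De Klerk and Dobre also conjectured that, for the SCTSP, HK dominates the bound they derived from semidefinite programming. That conjecture is not addressed here.

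## References

[1] G.B. Dantzig, D.R. Fulkerson and S.M. Johnson. Solution of a large-scale traveling-salesman problem. *Operations Research*, **2**:393–410, 1954.

[2] J. Edmonds. Matroids and the greedy algorithm. *Mathematical Programming*, **1**:127–136, 1971.

[3] S.C. Gutekunst and D.P. Williamson. Characterizing the integrality gap of the subtour LP for the circulant traveling salesman problem. *SIAM Journal on Discrete Mathematics*, **33**(4):2452–2478, 2019. arXiv:1902.06808.

[4] S.C. Gutekunst and D.P. Williamson. The circlet inequalities: a new, circulant-based facet-defining inequality for the TSP. arXiv:2012.12363, 2020.

[5] M. Held and R.M. Karp. The traveling-salesman problem and minimum spanning trees. *Operations Research*, **18**:1138–1162, 1970.

[6] K. Helsgaun. An effective implementation of the Lin-Kernighan traveling salesman heuristic. *European Journal of Operational Research*, **126**:106–130, 2000.

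[7] E. de Klerk and C. Dobre. A comparison of lower bounds for the symmetric circulant traveling salesman problem. *Discrete Applied Mathematics*, **159**:1815–1826, 2011. Theorem numbers refer to the preprint of September 9, 2009.

[8] J.A.A. van der Veen. Solvable cases of TSP with various objective functions. PhD thesis, Groningen University, The Netherlands, 1992.
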